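# The trade-off between qubits, bits and error in quantum population coding of smooth generic families

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the storage of $n$ copies of an unknown qudit state in a hybrid memory of qubits and classical bits. The dimension $d$ is fixed, and the state belongs to a compact smooth family of full-rank states with non-degenerate spectrum. The family has $f_c$ parameters that determine the spectrum and $f_q$ further parameters that move only the eigenbasis. For every trace-distance error $\epsilon$ between $C/\sqrt n$ and a small constant, we determine all achievable memory sizes up to an additive $O(\log\log(1/\epsilon))$. The memory must contain $\frac{f_q}2\log\frac1\epsilon$ qubits, and its total size must be at least $\frac{f_c+f_q}2\log n+\frac{f_c}2\log\frac1\epsilon$. One protocol attains both bounds. If $f_c=d-1$, the result holds down to $\epsilon=C/n$. We also show that, for small $\epsilon\ge1/n$, any such family with two non-commuting states needs $(1-o(1))\log\log(1/\epsilon)$ qubits, so that a bounded quantum memory is never asymptotically faithful for it.

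## I. Introduction

In quantum population coding, a parameter $\theta$ is carried by $n$ identically prepared systems in the state $\rho_\theta^{\otimes n}$. A compression protocol stores this state without knowing $\theta$ and later reproduces it within trace distance $\epsilon$. Since qubits are much harder to keep than classical bits, one would like to know how many of each are required for a given error.

The problem was first treated for pure qubit states [2], and then for mixed states [3], [4] and for probability distributions [5]. Yang, Bai, Chiribella and Hayashi [1] considered generic qudit families with $f_c$ classical and $f_q$ quantum parameters, $f=f_c+f_q$ in all. For $0<\delta<2/9$, their protocol uses $\delta f_q\log n$ qubits in a memory of total size $(f/2+\delta f)\log n$. Its error is $O(n^{-\delta/2})+O(n^{-\kappa(\delta)})$, where the exponent $\kappa(\delta)\le0.084$ comes from quantum local asymptotic normality. They proved that the coefficient $f/2$ cannot be lowered, and that a purely classical memory fails when $f_q>0$.

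More recently, Hayden, Maloney, Wang and Yang [6] considered a known spectrum with distinct nonzero eigenvalues and a completely unknown eigenbasis. They found the total memory at vanishing error, including its additive constant. Their protocol has error $O(\log n/\sqrt n)$ and a fully quantum memory. For optical coherent states, fidelity limits for a quantum memory of bounded dimension were studied in [8]. These works leave open how the two kinds of memory needed for $\rho_\theta^{\otimes n}$ depend on the error.

Here we answer this question, up to $O(\log\log(1/\epsilon))$, for the smooth generic families defined in Section II and for small errors $\epsilon\ge C/\sqrt n$. The two kinds of parameter behave differently. A quantum parameter costs $\frac12\log n$ in total, of which $\frac12\log\frac1\epsilon$ must be qubits. A classical parameter costs $\frac12\log\frac n\epsilon$, essentially all of it classical. This improves the qudit part of the main theorem of [1] in both achievability and converse. We do not treat the displaced thermal states of [1], and we do not determine additive constants as [6] does.

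Our protocol follows the outline of [4], [6]: it measures the Young diagram, moves the state to a reference representation by a cloning map [6], [7], and resamples the diagram at the decoder. We add a smooth measurement of the eigenbasis and a rounding of the diagram, both of which disturb the state only at second order. The measurement combines Berezin's Toeplitz operators [12] with a quadratic partition of unity, as in the IMS localization formula [13]. The converses rest on an approximate commutation relation, in the spirit of the exact structure theorems of Petz [10] and of Koashi and Imoto [9].

Section II states the main result. Section III treats coherent states on the flag manifold, and Section IV gives the protocol for qudits. Section V bounds the quantum memory from below, and Section VI does the same for the total memory. Section VII concludes.

## II. Main result

Fix $d\ge2$ and put $m=d(d-1)/2$. As in [1], a state is *generic* if its eigenvalues satisfy $p_1>\dots>p_d>0$.

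Let $\mathsf A$ be a closed box of dimension $f_c$. Let $\Xi$ be a closed box, or a compact connected smooth manifold without boundary, of dimension $f_q$. Either dimension may be zero. A family of generic states $\rho_\theta$, with $\theta=(\mu,\xi)\in\Theta=\mathsf A\times\Xi$, is *regular* if

1. $\theta\mapsto\rho_\theta$ is an injective $C^\infty$ immersion, up to the boundary;
2. the ordered spectrum of $\rho_\theta$ is a function $p(\mu)$ of $\mu$ alone, and $\mu\mapsto p(\mu)$ is an injective immersion.

The eigenbasis may depend on both $\mu$ and $\xi$. The families of [1] are regular whenever their independent parameters range over a closed box on which they are coordinates. The unitary orbit of a generic state is regular. By the constant rank theorem, so is a small piece of any smooth manifold of generic states on which the spectrum map has constant rank.

A protocol has a classical register with $M$ values and a quantum register of dimension $D$. Its encoder $\mathcal E$ is an instrument with outcomes $j\in\{1,\dots,M\}$ and output space $\mathbb C^D$. Its decoder $\mathcal D$ applies a channel $\mathcal D_j$. With logarithms in base 2, the protocol uses $n_c=\log M$ bits and $n_q=\log D$ qubits. Its error is
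$$
\sup_{\theta\in\Theta}\tfrac12\big\|\mathcal D\circ\mathcal E(\rho_\theta^{\otimes n})-\rho_\theta^{\otimes n}\big\|_1 .
$$
Put $f=f_c+f_q$. Let $\epsilon_n=1/n$ if $f_c=d-1$, and $\epsilon_n=1/\sqrt n$ otherwise.

**Theorem 1.** *For every regular family there are constants $C,\epsilon_0>0$ such that the following holds for all $n$.*

*(a) If $C\epsilon_n\le\epsilon\le\epsilon_0$, there is a protocol with error at most $\epsilon$ and*
$$
n_q\le\frac{f_q}2\log\frac1\epsilon+\Big(m-\frac{f_q}2\Big)\log\log\frac1\epsilon+C,\tag{1}
$$
$$
n_c\le\frac f2\log n+\frac{f_c-f_q}2\log\frac1\epsilon+C.\tag{2}
$$

*(b) If $1/n\le\epsilon\le\epsilon_0$, every protocol with error at most $\epsilon$ satisfies*
$$
n_q\ge\frac{f_q}2\Big(\log\frac1\epsilon-\frac32\log\log\frac1\epsilon\Big)-C,\tag{3}
$$
$$
n_c+n_q\ge\frac f2\log n+\frac{f_c}2\Big(\log\frac1\epsilon-\frac32\log\log\frac1\epsilon\Big)-C.\tag{4}
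$$

A qubit can store a bit. Hence, in the range of part (a), inequalities (3) and (4) describe the whole achievable region up to $O(\log\log(1/\epsilon))$. The table compares the coefficients of $\log n$ at polynomially small error. Both coefficients in its second row are optimal.

| | qubits | total memory | error | range |
|---|---|---|---|---|
| Ref. [1] | $\delta f_q$ | $f/2+\delta f$ | $O(n^{-\delta/2})+O(n^{-\kappa(\delta)})$ | $0<\delta<2/9$ |
| Theorem 1 | $\delta f_q/4$ | $f/2+\delta f_c/4$ | $n^{-\delta/2}$ | $0<\delta<1$ |

For $f=d^2-1$, smaller errors are covered as well. Storing the Young diagram and its representation register gives zero error with $(d-1)\log n+O(1)$ bits and $m\log n+O(1)$ qubits. By (3) and (4), this is optimal up to $O(\log\log n)$ whenever $\epsilon=O(1/n)$.

**Conventions.** The letters $C,c$ denote positive constants that depend only on the family and may change from line to line. We write $u\asymp v$ for $cv\le u\le Cv$, and set
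$$
L=C_1\sqrt{\log(1/\epsilon)}.
$$
In tail bounds of the form $Ce^{-cL^2}$, the constants never depend on $C_1$. We take $C_1$ large enough to make these tails smaller than the powers of $\epsilon$ required below, and then take $\epsilon_0$ small. Since $n\ge1/\epsilon_0$, we may assume that $n$ is large.

## III. Compression of coherent states on the flag manifold

### A. Representation-theoretic tools

For $\rho=\rho_{\mu,\xi}$, Schur–Weyl duality gives
$$
\rho^{\otimes n}\cong\bigoplus_\lambda P_\mu(\lambda)\,\rho^{(\lambda)}\otimes\frac{I}{\dim S_\lambda},\qquad\rho^{(\lambda)}=\frac{\pi_\lambda(\rho)}{\operatorname{Tr}\pi_\lambda(\rho)}.\tag{5}
$$
Here $\lambda$ runs over the Young diagrams with $n$ boxes and at most $d$ rows. The irreducible representation $\pi_\lambda$ of $GL(d)$ acts on a space $V_\lambda$ of dimension $d_\lambda$, and $S_\lambda$ is its multiplicity space.

Fix $\gamma>0$ with $p_k(\mu)-p_{k+1}(\mu)\ge3\gamma$ for all $\mu$ and all $k\le d$, where $p_{d+1}=0$. Call $\lambda$ *typical* if its gaps $a_k=\lambda_k-\lambda_{k+1}$, $k\le d$, are all at least $\gamma n$.

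Let $\mathsf F$ be the manifold of flags $x=(x_1\le\dots\le x_{d-1})$, where $x_k$ is a projector of rank $k$. We equip it with the invariant probability measure $dx$ and the metric $|x-y|^2=\frac12\sum_k\|x_k-y_k\|_2^2$. A ball of radius $r\le1$ has measure $\asymp r^{2m}$. Therefore, for fixed $c>0$ and all $t\ge0$,
$$
n^m\int_{|x-y|\ge t/\sqrt n}\big(1+n|x-y|^2\big)e^{-cn|x-y|^2}dx\le Ce^{-ct^2/2}.\tag{6}
$$

The flag $x(\rho)$ of a generic state consists of the projectors onto its leading eigenvectors. On a regular family, $x(\rho_\theta)$ is Lipschitz in $\theta$. Since $\rho=p_dI+\sum_{k<d}(p_k-p_{k+1})x_k(\rho)$, the map $\xi\mapsto x(\rho_{\mu,\xi})$ is bi-Lipschitz, uniformly in $\mu$. We denote its image by $\mathsf Y_\mu$.

Let $e_k(x)\in\bigwedge^k\mathbb C^d$ be the unit wedge vector of the range of $x_k$. As an $SU(d)$ representation, $V_\lambda$ is the span of the *coherent states* $|x\rangle=\bigotimes_{k<d}e_k(x)^{\otimes a_k}$ [14]. For typical $\lambda$,
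$$
d_\lambda\asymp n^m,\qquad d_\lambda\int|x\rangle\langle x|\,dx=I,\qquad|\langle x|y\rangle|^2\le e^{-\gamma n|x-y|^2}.\tag{7}
$$
The first two relations follow from Weyl's dimension formula and Schur's lemma. For the third, let $\vartheta_i$ be the principal angles between $x_k$ and $y_k$. Then $|\langle e_k(x)|e_k(y)\rangle|^2=\prod_i\cos^2\vartheta_i$, while $\frac12\|x_k-y_k\|_2^2=\sum_i\sin^2\vartheta_i$.

**Lemma 1.** *Let $\rho$ belong to the family. For each typical $\lambda$ there is a probability measure $w_\lambda$ on $\mathsf F$ with $\rho^{(\lambda)}=\int|z\rangle\langle z|\,w_\lambda(dz)$. For typical $\lambda,\nu$ and $t\ge0$,*
$$
w_\lambda\{|z-x(\rho)|\ge t/\sqrt n\}\le Ce^{-ct^2},\qquad\|w_\lambda-w_\nu\|_1\le C|\lambda-\nu|/n.
$$

*Proof.* As in Keyl's estimation scheme [15], $\langle x|\pi_\lambda(\rho)|x\rangle$ is proportional to $\exp(-\sum_{k<d}a_k\phi_k(x))$, where
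$$
\phi_k(x)=-\ln\frac{\langle e_k(x)|\bigwedge^k\rho\,|e_k(x)\rangle}{p_1\cdots p_k}.
$$
The top eigenvalue of $\bigwedge^k\rho$ is $p_1\cdots p_k$, with eigenvector $e_k(x(\rho))$. The gap below it and the smallest eigenvalue are bounded away from zero. Thus $\phi_k(x)\asymp1-|\langle e_k(x)|e_k(x(\rho))\rangle|^2$, and $\sum_k\phi_k(x)\asymp|x-x(\rho)|^2$.

For real $a\in[\gamma n,n]^{d-1}$, let $h_a$ be the probability density proportional to $\exp(-\sum_ka_k\phi_k)$. The normalizing integral is at least $cn^{-m}$. Together with (6), this gives
$$
h_a(x)\le Cn^me^{-cn|x-x(\rho)|^2},\qquad\|\partial h_a/\partial a_k\|_1\le2\int\phi_kh_a\,dx\le C/n.
$$

The matrix $\rho^{1/2}$ acts on flags by a map $S$ that fixes $x(\rho)$, is uniformly Lipschitz, and does not depend on $\lambda$. Up to a phase, $\pi_\lambda(\rho^{1/2})|x\rangle=\langle x|\pi_\lambda(\rho)|x\rangle^{1/2}|Sx\rangle$. Multiplying the resolution of the identity in (7) on both sides by $\pi_\lambda(\rho^{1/2})$ gives
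$$
\rho^{(\lambda)}=\int|Sx\rangle\langle Sx|\,h_a(x)\,dx.
$$
Take $w_\lambda$ to be the image of $h_a\,dx$ under $S$. The two estimates on $h_a$ give the two claims. ∎

The next lemma uses the generalization of Werner's cloner [16] developed in [6], [7]. It is a variant of [6, Theorem 2]. We include a short proof, which gives the uniformity in the spectrum that we need.

**Lemma 2.** *For typical $\lambda,\nu$ there is a channel $\mathcal C_{\lambda\to\nu}$ such that every $\rho$ in the family satisfies $\|\mathcal C_{\lambda\to\nu}(\rho^{(\lambda)})-\rho^{(\nu)}\|_1\le C|\lambda-\nu|/n$.*

*Proof.* Label $SU(d)$ representations by their first $d-1$ gaps. Let $a,a'$ be the labels of $\lambda,\nu$, and let $b$ be their entrywise minimum. The isometric intertwiner $V_a\to V_b\otimes V_{a-b}$ maps $|x\rangle$ to $|x\rangle\otimes|x\rangle$. Discarding the second factor therefore transfers coherent states to $V_b$ exactly.

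Let $W:V_{a'}\to V_b\otimes V_{a'-b}$ be the analogous intertwiner, and put $u=\dim V_b/\dim V_{a'}$. By Schur's lemma, $\tau\mapsto uW^\dagger(\tau\otimes I)W$ is a channel. Its output on $|x\rangle\langle x|$ dominates $u|x\rangle\langle x|$, and so is within $2(1-u)$ of $|x\rangle\langle x|$ in trace norm. Weyl's formula gives $1-u\le C|\lambda-\nu|/n$. Compose the two channels and apply Lemma 1. ∎

### B. Compression near a submanifold

**Lemma 3.** *Let $1/n\le\epsilon\le\epsilon_0$, let $\lambda$ be typical, and let $\mu\in\mathsf A$. There is a protocol on $V_\lambda$ with*
$$
M\le C(n\epsilon)^{f_q/2},\qquad D\le C\epsilon^{-f_q/2}L^{2m-f_q}
$$
*that recovers $|z\rangle\langle z|$ with error at most $C\epsilon$ for every $z$ within distance $L/\sqrt n$ of $\mathsf Y_\mu$.*

*Proof.* Put $r=L/\sqrt n$ and $h=(n\epsilon)^{-1/2}$, so that $r\le h\le1$.

*Cells.* Let $\{y_i\}$ be a maximal $h$-separated subset of $\mathsf F$, and put $\psi_i(x)=(1-|x-y_i|/2h)_+$. At each point, at most $C$ of these functions are nonzero and at least one is $\ge1/2$. Hence the functions $\chi_i=\psi_i/(\sum_k\psi_k^2)^{1/2}$ satisfy $\sum_i\chi_i^2=1$ and
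$$
1-\sum_i\chi_i(x)\chi_i(y)=\frac12\sum_i\big(\chi_i(x)-\chi_i(y)\big)^2\le\frac{C|x-y|^2}{h^2}.\tag{8}
$$
Let $\mathsf Z$ be the $2r$-neighborhood of $\mathsf Y_\mu$, and put $\mathsf B_i=\mathsf Z\cap\{\chi_i>0\}$. We keep only the indices for which $\mathsf B_i$ is nonempty. Their centers lie within $4h$ of $\mathsf Y_\mu$, so there are at most $Ch^{-f_q}$ of them.

*Subspaces.* Let $\mathsf B_i'$ be the $r$-neighborhood of $\mathsf B_i$. Since $\mathsf Y_\mu$ is a bi-Lipschitz image of $\Xi$, the set $\mathsf B_i'$ is covered by $C(h/r)^{f_q}$ balls of radius $4r$. Define $O_i=d_\lambda\int_{\mathsf B_i'}|y\rangle\langle y|\,dy$, and let $Q_i$ be its spectral projector for the interval $[1/2,1]$. Then
$$
\operatorname{rank}Q_i\le2\operatorname{Tr}O_i\le Cn^m(h/r)^{f_q}r^{2m}=C\epsilon^{-f_q/2}L^{2m-f_q}.
$$
Moreover $I-Q_i\le2(I-O_i)$. For $x\in\mathsf B_i$, (6) and (7) therefore give
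$$
\|(I-Q_i)|x\rangle\|^2\le Ce^{-cL^2}\le\epsilon^2.\tag{9}
$$

*Protocol.* Put $T_i=d_\lambda\int_{\mathsf Z}\chi_i(x)|x\rangle\langle x|\,dx$. Then $T_i=J^\dagger1_{\mathsf Z}\chi_iJ$, where $J:v\mapsto\langle x|v\rangle$ is an isometry into $L^2(\mathsf F,d_\lambda dx)$. Hence $\sum_iT_i^2\le J^\dagger(\sum_i\chi_i^2)J=I$.

The encoder has Kraus operators $Q_iT_i$, completed by one failure outcome that stores a fixed state. On outcome $i$, it stores $i$ and the state in the range of $Q_i$. The decoder embeds that range back into $V_\lambda$.

*Error.* The successful outcomes produce the operator
$$
d_\lambda^2\iint_{\mathsf Z\times\mathsf Z}\langle x|z\rangle\langle z|y\rangle\sum_i\chi_i(x)\chi_i(y)\,Q_i|x\rangle\langle y|Q_i\,dx\,dy.
$$
The target is $|z\rangle\langle z|=d_\lambda^2\iint\langle x|z\rangle\langle z|y\rangle\,|x\rangle\langle y|\,dx\,dy$. By (8) and (9), the difference has trace norm at most
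$$
d_\lambda^2\iint|\langle x|z\rangle\langle z|y\rangle|\Big(2\epsilon+\frac{C|x-y|^2}{h^2}+1_{(x,y)\notin\mathsf Z\times\mathsf Z}\Big)dx\,dy.
$$
The set $\mathsf Z$ contains the ball of radius $r$ about $z$. By (6) and (7), the last expression is at most $C(\epsilon+1/(nh^2)+e^{-cL^2})\le C\epsilon$. Taking traces shows that failure also has probability at most $C\epsilon$. ∎

## IV. Compression of identically prepared qudits

### A. The compression protocol

The Young diagram is stored with the following classical code, which is constructed in the Appendix.

**Lemma 4.** *Let $\epsilon_n\le\epsilon\le\epsilon_0$. There is a set of at most $C(n/\epsilon)^{f_c/2}$ labels $j$, each associated with a point $\mu_j\in\mathsf A$ and a typical diagram $\nu_j$. There are also Markov kernels $\lambda\to j$ and $j\to\lambda'$, independent of $\mu$, such that for $\lambda\sim P_\mu$:*

1. *the law of $\lambda'$ is within $C\epsilon$ of $P_\mu$ in total variation;*
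2. *$\mathbb E\big(|\lambda-\nu_j|+|\lambda'-\nu_j|\big)\le Cn\epsilon$;*
3. *$\Pr\{|\mu_j-\mu|>t/\sqrt n\}\le Ce^{-ct^2}+C\epsilon$ for all $t\ge0$;*
4. *$\lambda$ and $\lambda'$ are both typical with probability at least $1-C\epsilon$.*

If one of two diagrams is not typical, let $\mathcal C_{\lambda\to\nu}$ be an arbitrary channel.

**Encoder.**

1. Apply the Schur transform, measure $\lambda$, and discard $S_\lambda$.
2. Draw $j$ according to Lemma 4 and store it.
3. Apply $\mathcal C_{\lambda\to\nu_j}$.
4. Apply the encoder of Lemma 3 for $\nu_j$ and $\mu_j$, and store its classical and quantum outputs.

**Decoder.**

1. Read $j$ and apply the corresponding decoder of Lemma 3.
2. Draw $\lambda'$ according to Lemma 4 and apply $\mathcal C_{\nu_j\to\lambda'}$.
3. Append the maximally mixed state on $S_{\lambda'}$ and invert the Schur transform.

### B. Error analysis

Fix $\rho=\rho_{\mu,\xi}$. Call a triple $(\lambda,j,\lambda')$ *good* if both diagrams are typical and $x(\rho)$ lies within $L/(2\sqrt n)$ of $\mathsf Y_{\mu_j}$. That distance is at most $C|\mu_j-\mu|$. By items 3 and 4 of Lemma 4, the triple is good with probability at least $1-C\epsilon$.

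For a good triple, Lemma 1 shows that $w_{\nu_j}$ puts mass at least $1-\epsilon$ within $L/\sqrt n$ of $\mathsf Y_{\mu_j}$. The protocol of Lemma 3 therefore changes $\rho^{(\nu_j)}$ by at most $C\epsilon$. Apply Lemma 2 twice and use the contractivity of channels. Conditioned on the triple, the state delivered to $V_{\lambda'}$ is within
$$
C\epsilon+C\big(|\lambda-\nu_j|+|\lambda'-\nu_j|\big)/n
$$
of $\rho^{(\lambda')}$. By item 2, replacing every conditional state with $\rho^{(\lambda')}$ changes the output by at most $C\epsilon$. By item 1 and (5), the resulting state is within $C\epsilon$ of $\rho^{\otimes n}$. The total error is thus at most $C\epsilon$.

### C. Total memory cost

Lemmas 3 and 4 give
$$
M\le C(n/\epsilon)^{f_c/2}(n\epsilon)^{f_q/2},\qquad D\le C\epsilon^{-f_q/2}\big(\log\tfrac1\epsilon\big)^{m-f_q/2}.
$$
Running the protocol with $\epsilon/C$ in place of $\epsilon$ proves Theorem 1(a). ∎

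## V. Necessity of a growing quantum memory

In this section we prove (3) and the following bound, which applies even when $f_q=0$.

**Theorem 2.** *Suppose that a regular family contains two non-commuting states. There are $c,\epsilon_0>0$ such that, for $1/n\le\epsilon\le\epsilon_0$, every protocol with error at most $\epsilon$ has*
$$
D\ge c\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},
$$
*whatever the size of its classical memory.*

Thus vanishing error forces $D\to\infty$, whereas [1, Theorem 2] excludes $D=1$. For a non-commuting regular family with $f_q=0$, in the range of Theorem 1(a), the least number of qubits is $\Theta(\log\log(1/\epsilon))$. If $d=2$, it is $(1+o(1))\log\log(1/\epsilon)$. An example is the qubit family with Bloch vector $(\mu,0,\frac12)$, $\frac14\le\mu\le\frac12$. In particular, the doubly logarithmic term in (1) cannot be dropped in general.

### A. An approximate commutation relation

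In this section and the next, fix a protocol with error at most $\epsilon$, where $1/n\le\epsilon\le\epsilon_0$. Put
$$
\Lambda=\mathcal D\circ\mathcal E,\qquad\mathcal N=\Lambda-\mathrm{id},\qquad\eta=\epsilon L^3.
$$
Products of decoder and encoder Kraus operators form a Kraus family $\{K_\alpha\}$ for $\Lambda$. Each $K_\alpha$ has rank at most $D$ and belongs to one value $j$ of the classical register.

Choose a closed coordinate cube $\Theta_0$ in the interior of $\Theta$ on which the distinct values of the ratios $p_i/p_k$ are constant in number and uniformly separated. Every nonempty open set contains such a cube: take a small cube around a point of that set where the number of distinct ratios is largest.

Let $\theta\in\Theta_0$ and $\rho=\rho_\theta=\sum_ip_iE_i$, with spectral projectors $E_i$. Let $\sigma=\partial_l\rho_\theta$ be a coordinate derivative. For each ratio $\beta$, define
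$$
S_\beta=\sum_{i,k:\ p_i/p_k=\beta}E_i\sigma E_k/p_k.
$$
These operators satisfy
$$
\sigma=\sum_\beta S_\beta\rho,\qquad\rho S_\beta=\beta S_\beta\rho,\qquad S_\beta^\dagger=\beta S_{1/\beta},\qquad\operatorname{Tr}\rho S_\beta=0.\tag{10}
$$
Call $B$ *admissible* if it is a linear combination of the $S_\beta$ whose coefficients are bounded by a fixed constant. This constant depends only on the family and is large enough for the uses below.

Write $\omega=\rho^{\otimes n}$ and $\|X\|_\omega=\|X\omega^{1/2}\|_2$. For a one-copy operator $B$, put $\hat B=n^{-1/2}\sum_{i=1}^nB^{(i)}$. If $H$ is Hermitian, let $\tilde H$ be obtained from $\hat H$ by clipping its eigenvalues to $[-L,L]$. For $B=H_1+iH_2$ with $H_1,H_2$ Hermitian, put $\tilde B=\tilde H_1+i\tilde H_2$. If $B$ is admissible, then $\|\tilde B\|\le2L$, and Hoeffding's inequality gives
$$
\operatorname{Tr}\omega(\hat H_k-\tilde H_k)^4\le\epsilon^4,\qquad\|\hat B-\tilde B\|_\omega\le2\epsilon,\qquad\|\hat B^\dagger-\tilde B^\dagger\|_\omega\le2\epsilon.\tag{11}
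$$
Finally, define $\Delta(X)=\sum_\alpha\|[K_\alpha,X]\|_\omega^2$. Its square root is a seminorm.

**Lemma 5.** *Uniformly over $\theta\in\Theta_0$, every admissible $B$ satisfies $\Delta(\tilde B)\le C\eta$.*

*Proof.* *Step 1: the derivative is almost preserved.* Put $\dot\omega=n^{-1/2}\partial_l(\rho_\theta^{\otimes n})$ and
$$
\rho(\tau)=\rho+\frac{\tau}{\sqrt n}\,\sigma+\frac{\tau^2}{2n}\,\partial_l^2\rho_\theta.
$$
For $\tau\in[-1,1]$, this state is within $Cn^{-3/2}$ of a member of the family. Both states have eigenvalues bounded away from zero, so the relative entropy of their $n$-th tensor powers is at most $Cn^{-2}$. Pinsker's inequality gives $\|\mathcal N(\rho(\tau)^{\otimes n})\|_1\le2\epsilon+C/n\le C\epsilon$.

For complex $\tau$ with $|\tau|\le2$, the operator $\rho(\tau)-\rho$ is traceless. By the Cauchy–Schwarz inequality,
$$
\|\rho(\tau)\|_1^2\le\operatorname{Tr}\rho(\tau)^\dagger\rho^{-1}\rho(\tau)\le1+C/n.
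$$

Let $O$ be Hermitian with $\|O\|\le1$. We have shown that the polynomial $g(\tau)=\operatorname{Tr}O\mathcal N(\rho(\tau)^{\otimes n})$ is bounded by $C$ for $|\tau|\le2$ and by $C\epsilon$ on $[-1,1]$. By Cauchy's estimates, its Taylor polynomial of degree $k=\lceil\log(1/\epsilon)\rceil$ is also bounded by $C\epsilon$ on $[-1,1]$. Bernstein's inequality for polynomials gives $|g'(0)|\le Ck\epsilon$. Hence
$$
\|\mathcal N(\dot\omega)\|_1\le C\epsilon L^2.\tag{12}
$$

*Step 2: logarithmic derivatives.* Expanding the commutators gives
$$
\Delta(X)=\operatorname{Tr}[\mathcal N(\omega)X^\dagger X]-2\operatorname{Re}\operatorname{Tr}[X^\dagger\mathcal N(X\omega)].
$$
Since $\mathcal N$ commutes with taking adjoints, it follows that for $t>0$
$$
\Delta(X)+t\Delta(X^\dagger)=\operatorname{Tr}[\mathcal N(\omega)(X^\dagger X+tXX^\dagger)]-2\operatorname{Re}\operatorname{Tr}[X^\dagger\mathcal N(X\omega+t\omega X)].\tag{13}
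$$
Let $X_t=\sum_\beta S_\beta/(1+t\beta)$. These are the logarithmic derivatives that occur in the theory of monotone metrics [11]. By (10), $X_t\rho+t\rho X_t=\sigma$, and so $\hat X_t\omega+t\omega\hat X_t=\dot\omega$.

We use only $t=1,\dots,R$, where $R$ is the number of distinct ratios. By (11) and the inequality $\|X\omega\|_1\le\|X\|_\omega$,
$$
\|\tilde X_t\omega+t\omega\tilde X_t-\dot\omega\|_1\le C\epsilon.
$$
Inserting this bound and (12) in (13) gives $\Delta(\tilde X_t)\le C\epsilon L^3$.

*Step 3: interpolation.* Up to a rescaling of its rows, $(1/(1+t\beta))_{t,\beta}$ is a Cauchy matrix. It is invertible, and its inverse is bounded on $\Theta_0$. Thus $B=\sum_tc_tX_t$ with $|c_t|\le C$. The remainder $Z=\tilde B-\sum_tc_t\tilde X_t$ satisfies $\|Z\|\le CL$ and, by (11), $\|Z\|_\omega\le C\epsilon$. Therefore
$$
\Delta(Z)\le2\operatorname{Tr}\omega Z^\dagger Z+2\operatorname{Tr}\Lambda(\omega)Z^\dagger Z\le4\|Z\|_\omega^2+4\epsilon\|Z\|^2\le C\eta.
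$$
The triangle inequality for $\Delta^{1/2}$ completes the proof. ∎

### B. Proof of the qubit bound (3)

We may assume $f_q>0$. Let $R_\theta$ be the distribution of the classical register. We first show that it varies slowly with $\xi$.

In a $\xi$-direction the spectrum is constant, so $S_1=0$. By (10), $\sigma=i[G,\rho]$, where $G=-i\sum_{\beta\ne1}S_\beta/(1-\beta)$ is admissible and Hermitian. With the Hilbert–Schmidt inner product,
$$
\partial_lR_\theta(j)=-2\sqrt n\sum_{\alpha\text{ belonging to }j}\operatorname{Im}\langle K_\alpha\omega^{1/2},K_\alpha\hat G\omega^{1/2}\rangle.
$$
Substitute $K_\alpha\hat G=\tilde GK_\alpha+[K_\alpha,\tilde G]+K_\alpha(\hat G-\tilde G)$. The first term gives a real inner product and drops out. The Cauchy–Schwarz inequality, (11) and Lemma 5 now give
$$
\|\partial_lR_\theta\|_1\le2\sqrt n\big(\Delta(\tilde G)^{1/2}+\|\hat G-\tilde G\|_\omega\big)\le C\sqrt{n\eta}.\tag{14}
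$$

Next, measuring each copy with a fixed informationally complete measurement estimates $\rho_\theta$ with mean squared error at most $C/n$. The parametrization is bi-Lipschitz. By Chebyshev's inequality, there is a constant $C_2$ such that every grid in $\Theta_0$ of spacing $C_2/\sqrt n$ admits a POVM $\{\Pi_\theta\}$ with
$$
\operatorname{Tr}\Pi_\theta\Lambda(\rho_\theta^{\otimes n})\ge1-10^{-3}-\epsilon\tag{15}
$$
at each grid point.

Fix $\mu$ and take a $\xi$-cube of side $c/\sqrt{n\eta}$. It fits in $\Theta_0$ because $n\eta\ge1$. By (14), for small $c$ all the distributions $R_\theta$ on this cube are within total variation distance $0.1$ of one of them, say $R_*$. The cube contains a grid of spacing $C_2/\sqrt n$ with $N\ge c\eta^{-f_q/2}$ points.

Let $\tau_{\theta,j}$ be the state of the quantum register given $j$, chosen arbitrarily if $R_\theta(j)=0$. At each grid point,
$$
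0.9\le\sum_jR_\theta(j)\operatorname{Tr}[\tau_{\theta,j}\mathcal D_j^*(\Pi_\theta)]\le0.1+\sum_jR_*(j)\operatorname{Tr}\mathcal D_j^*(\Pi_\theta).
$$
We sum over the grid, as in Nayak's dimension bound [17]. Since $\sum_\theta\mathcal D_j^*(\Pi_\theta)$ is the identity on $\mathbb C^D$, we obtain $0.8N\le D$. This proves (3). ∎

### C. Proof of Theorem 2

The idea is that a ladder operator is nilpotent on a space of dimension $D$, whereas its collective version on $n$ copies is far from nilpotent of order $D$.

The flag is not constant on the connected set $\Theta$. Hence some coordinate derivative $\sigma$ has a nonzero off-diagonal part on an open set. Choose $\Theta_0$ inside that set. Fix $\theta\in\Theta_0$ and $\beta<1$ with $B=S_\beta\ne0$, and put $s=\beta^{-1/2}>1$. Then
$$
\hat B\omega^{1/2}=s\,\omega^{1/2}\hat B.\tag{16}
$$
We may assume $D\le\log(1/\epsilon)$, which implies $D\le n/2$.

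*Step 1: $\tilde B^D$ is small.* Put $A_\alpha=K_\alpha\omega^{1/2}$. Apply Lemma 5 to $B$ and $B^\dagger$, and use (11) with (16) and its adjoint. This gives
$$
\sum_\alpha e_\alpha^2\le C\eta,\qquad e_\alpha^2:=\|\tilde BA_\alpha-sA_\alpha\tilde B\|_2^2+\|\tilde BA_\alpha^\dagger-sA_\alpha^\dagger\tilde B\|_2^2.
$$
Fix $\alpha$, and define
$$
H=\begin{pmatrix}0&A_\alpha\\A_\alpha^\dagger&0\end{pmatrix},\qquad W=\tilde B\oplus\tilde B.
$$
The eigenvalues $t_i$ of $H$ include at most $D$ positive and at most $D$ negative ones. In an eigenbasis of $H$,
$$
e_\alpha^2=\|WH-sHW\|_2^2=\sum_{i,k}|W_{ik}|^2(t_k-st_i)^2.
$$

Let $W_0$ keep only the entries of $W$ with $t_it_k\ne0$ and $s^{1/2}\le t_k/t_i\le s^2$. Every other entry has $|t_k-st_i|\ge c|t_k|$, so $\|(W-W_0)H\|_2\le Ce_\alpha$. The operator $W_0$ preserves the sign of the eigenvalue and strictly decreases its modulus, so $W_0^D=0$.

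Also $W_0H=HW_1$, where $W_1$ is obtained by multiplying each retained entry by $t_k/t_i$. Since $W_0$ is supported on at most $2D$ basis vectors, $\|W_1\|\le s^2\|W_0\|_2\le C\sqrt D\,L$. The identity
$$
W^DH=\sum_{k=0}^{D-1}W^{D-1-k}(W-W_0)HW_1^k
$$
now gives $\|\tilde B^DA_\alpha\|_2\le(CDL)^De_\alpha$. Square this bound and sum over $\alpha$. Since $\sum_\alpha A_\alpha A_\alpha^\dagger=\Lambda(\omega)$ is within $2\epsilon$ of $\omega$ in trace norm, we get
$$
\|\tilde B^D\|_\omega\le(CDL)^D\sqrt\eta.\tag{17}
$$

*Step 2: removal of the clipping.* Expand $\|\hat B^k\hat B^{\dagger k}\|_\omega^2$ over sites. Terms in which some site occurs exactly once vanish. At most $(4k)^{4k}n^{2k}$ terms remain, so this quantity is at most $(Ck)^{4k}$, with $0^0=1$.

Let $F$ be the real or the imaginary part of $\hat B-\tilde B$. For $k<D$, (16), the Cauchy–Schwarz inequality and (11) give
$$
\|F\hat B^k\|_\omega^2=s^{2k}\operatorname{Tr}\big[F^2\omega^{1/2}\hat B^k\hat B^{\dagger k}\omega^{1/2}\big]\le s^{2k}\|F^2\|_\omega\|\hat B^k\hat B^{\dagger k}\|_\omega\le\epsilon^2(CD)^{2k}.
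$$
Since $\hat B^D-\tilde B^D=\sum_{k<D}\tilde B^{D-1-k}(\hat B-\tilde B)\hat B^k$, inequality (17) also holds for $\hat B$, with a larger $C$.

*Step 3: $\hat B^D$ is not small.* Consider the vectors $\prod_{i\in\mathsf S}B^{(i)}\omega^{1/2}$, where $\mathsf S$ is a set of $D$ sites. Because $\operatorname{Tr}\rho B=0$, they are orthogonal to one another and to all terms of $\hat B^D\omega^{1/2}$ that involve fewer sites. Hence
$$
\|\hat B^D\|_\omega^2\ge n^{-D}\binom nD(D!)^2(\operatorname{Tr}\rho B^\dagger B)^D\ge c^D.
$$
Together with Step 2, this yields $D\log(CDL)\ge\frac12\log(1/\eta)$. The theorem follows because $\log(CDL)\le C\log\log(1/\epsilon)$. ∎

## VI. Optimality of the total memory

We now prove (4). As in [1], we use the protocol to transmit classical messages. Here a message consists of a grid point $\theta$ together with a finely resolved fluctuation of the empirical spectrum.

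Fix $\theta\in\Theta_0$. Let $N=(N_1,\dots,N_d)$ be the counts obtained by measuring every copy in the eigenbasis of $\rho_\theta$. Let $E_N$ be the corresponding projectors, which commute with $\omega$. In the direction $\mu_l$, the operator $S_1$ is $Y_l=\sum_i(\partial_lp_i/p_i)E_i$. On the range of $E_N$, the operator $\hat Y_l$ takes the value
$$
y_l(N)=\frac1{\sqrt n}\sum_i\frac{\partial_lp_i}{p_i}(N_i-np_i),\qquad l=1,\dots,f_c.
$$

Let $(N,N')$ have the joint distribution $\operatorname{Tr}[E_{N'}\Lambda(E_N\omega)]$. Then $N$ is multinomial, and the law of $N'$ is within $\epsilon$ of that of $N$. Decomposing the commutators into blocks gives
$$
\mathbb E\big(\tilde y_l(N)-\tilde y_l(N')\big)^2=\Delta(\tilde Y_l)\le C\eta,
$$
where the tilde again denotes clipping to $[-L,L]$. Clipping changes a value with probability at most $C\epsilon$. Put $b=C_3\sqrt\eta$, with $C_3$ a large constant. By Markov's inequality, with probability at least $0.9$,
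$$
|N-np|\le C_3\sqrt n\quad\text{and}\quad\|y(N)-y(N')\|_\infty\le b.\tag{18}
$$

Tile $\mathbb R^{f_c}$ by half-open cubes $\mathsf c$ of side $b$. Let $\omega_{\theta,\mathsf c}$ be the sum of $E_N\omega$ over all $N$ with $|N-np|\le C_3\sqrt n$ and $y(N)\in\mathsf c$. Let $Q_{\theta,\mathsf c}$ be the sum of $E_{N'}$ over all $N'$ with $y(N')$ in $\mathsf c$ or in a neighboring cube. By (18),
$$
\sum_{\mathsf c}\operatorname{Tr}Q_{\theta,\mathsf c}\Lambda(\omega_{\theta,\mathsf c})\ge0.9,\qquad\sum_{\mathsf c}Q_{\theta,\mathsf c}\le3^{f_c}I,\qquad\sum_{\mathsf c}\omega_{\theta,\mathsf c}\le\omega.
$$

Since $p$ is an immersion, the linear map $N-np\mapsto\sqrt n\,y(N)$ on the hyperplane of zero sum has $f_c$ singular values bounded away from zero. Since $b\sqrt n\ge1$, at most $C(b\sqrt n)^{f_c}n^{(d-1-f_c)/2}$ count vectors contribute to $\omega_{\theta,\mathsf c}$. Each has probability at most $Cn^{-(d-1)/2}$. Thus
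$$
\operatorname{Tr}\omega_{\theta,\mathsf c}\le Cb^{f_c}.\tag{19}
$$

Now let $\theta$ run over a full grid $\mathsf G$ of spacing $C_2/\sqrt n$ in $\Theta_0$, so that $|\mathsf G|\ge cn^{f/2}$. With the POVM of (15), put $T_{\theta,\mathsf c}=\Pi_\theta^{1/2}Q_{\theta,\mathsf c}\Pi_\theta^{1/2}$. These operators sum to at most $3^{f_c}I$.

For $\tau\ge0$ and $0\le\Pi\le I$, the gentle operator lemma [18] states that
$$
\|\tau-\Pi^{1/2}\tau\Pi^{1/2}\|_1\le2\sqrt{\operatorname{Tr}\tau\,\operatorname{Tr}(I-\Pi)\tau}.
$$
Apply it to each $\Lambda(\omega_{\theta,\mathsf c})$, and use the Cauchy–Schwarz inequality and (15). We obtain
$$
\sum_{\mathsf c}\operatorname{Tr}T_{\theta,\mathsf c}\Lambda(\omega_{\theta,\mathsf c})\ge0.9-2\sqrt{10^{-3}+\epsilon}\ge0.8.
$$
By (19), $\mathcal E(\omega_{\theta,\mathsf c})\le Cb^{f_c}I$ on the memory, which has dimension $MD$. Summing over the grid gives
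$$
0.8\,|\mathsf G|\le Cb^{f_c}\sum_{\theta,\mathsf c}\operatorname{Tr}\mathcal D^*(T_{\theta,\mathsf c})\le Cb^{f_c}MD.
$$
Therefore $MD\ge c\,n^{f/2}\eta^{-f_c/2}$. This is (4), and the proof of Theorem 1 is complete. ∎

## VII. Conclusion

For regular families and errors $C\epsilon_n\le\epsilon\le\epsilon_0$, we have determined the trade-off between qubits, bits and error up to a doubly logarithmic term. To that precision, quantum parameters require a larger part of the memory to be quantum as the error decreases, while classical parameters require a larger memory. The two requirements can be met simultaneously.

The constants in our bounds are not uniform in the dimension or near degenerate spectra. We have not determined the trade-off for $\epsilon\ll n^{-1/2}$ when $f_c<d-1$. The general coefficient of $\log\log(1/\epsilon)$, and additive constants analogous to that of [6], also remain open.

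## Appendix: Proof of Lemma 4

### A. The distribution of the diagram

Write $p=p(\mu)$. We use the standard estimate $P_\mu(\lambda)\le(n+1)^m\exp[-nD_{\rm KL}(\lambda/n\|p)]$; see [19] and [7, Eq. (17)]. It shows that the region $\|\lambda-np\|_\infty\le\gamma n$ has probability $1-O(e^{-cn})$. The same holds with $\gamma/2$ in place of $\gamma$. All diagrams in this region are typical, so item 4 follows from item 1.

In this region, Weyl's character formula and the Frobenius formula for $\dim S_\lambda$ give $P_\mu(\lambda)=(1+O(e^{-cn}))F(\lambda)$, where
$$
F(\lambda)=n!\prod_{i<k}\frac{\ell_i-\ell_k}{p_i-p_k}\prod_i\frac{p_i^{\ell_i}}{\Gamma(\ell_i+1)},\qquad\ell_i=\lambda_i+d-i.
$$
From now on, identify diagrams and spectra with their first $d-1$ coordinates, and allow real arguments in $F$. Let $\mathcal I(p)_{ik}=\delta_{ik}/p_i+1/p_d$. The expansions of the derivatives of $\ln\Gamma$ give, throughout the region,
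$$
\nabla\ln F(np)=O(1/n),\qquad\nabla^2\ln F(\lambda)=-\mathcal I(\lambda/n)/n+O(n^{-2}).
$$
Thus, for $\lambda=np+\sqrt n\,t$,
$$
\ln F(\lambda)=\ln F(np)-\tfrac12t^T\mathcal I(p)t+O\big((1+|t|^3)/\sqrt n\big).\tag{20}
$$
The Hessian of $\ln F$ lies between $-C/n$ and $-c/n$, so normalization forces $F(np)\asymp n^{-(d-1)/2}$. Using also $|\nabla\ln F|\le C(1+|t|)/\sqrt n$, we get
$$
F(\lambda)+n\|\nabla^2F(\lambda)\|\le Cn^{-(d-1)/2}e^{-c|t|^2}.\tag{21}
$$

### B. Rounding with second-order error

For $j\in b\mathbb Z^k$, define the linear spline $\varphi_j(u)=\prod_{l=1}^k(1-|u_l-j_l|/b)_+$. It satisfies
$$
\sum_j\varphi_j(u)=1,\qquad\sum_jj\varphi_j(u)=u,\qquad\int\varphi_j\,du=b^k,\qquad\int u\varphi_j\,du=b^kj.
$$
Encode $u$ as $j$ with probability $\varphi_j(u)$. Decode by drawing $u'$ from the density $b^{-k}\varphi_j$. The combined kernel is $\mathcal K(u,u')=b^{-k}\sum_j\varphi_j(u)\varphi_j(u')$.

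As a function of $u$, this kernel is a probability density with mean $u'$, supported where $\|u-u'\|_\infty\le2b$. For smooth $g$, Taylor's formula therefore gives
$$
\Big|\int\mathcal K(u,u')g(u)\,du-g(u')\Big|\le Cb^2\sup_{\|u-u'\|_\infty\le2b}\|\nabla^2g(u)\|.\tag{22}
$$
If $b$ is an integer, the same statements hold on $\mathbb Z^k$, with sums in place of integrals.

### C. The case $f_c=d-1$

Apply the discrete rounding to $\lambda$ with $b=\lceil\sqrt{n\epsilon}\rceil$. It uses at most $C(n/b)^{d-1}\le C(n/\epsilon)^{f_c/2}$ labels. An output that is not a diagram is replaced by a fixed diagram. Let $\nu_j=j$ if $j$ is a typical diagram, and let $\nu_j$ be a fixed typical diagram otherwise. Let $\mu_j$ minimize $|p(\mu_j)-j/n|$ over $\mathsf A$.

Since $b\le\sqrt n$, summing (22) with the help of (21) bounds the total variation error by $Cb^2/n+O(e^{-cn})\le C\epsilon$. This is item 1. Outside an exponentially unlikely event, $|\lambda-\nu_j|+|\lambda'-\nu_j|\le Cb\le Cn\epsilon$, which gives item 2. Finally,
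$$
|\mu_j-\mu|\le C|j/n-p|\le C(|\lambda-np|+b)/n,
$$
so item 3 follows from (21).

### D. The case $f_c<d-1$

Here $\epsilon\ge n^{-1/2}$. Extend $p$ smoothly to a slightly larger box. Choose a smooth matrix $U(u)$ with $d-1-f_c$ columns such that
$$
U^T\mathcal I(p(u))\,U=I,\qquad U^T\mathcal I(p(u))\,\partial p(u)=0.
$$
This is possible because vector bundles over a box are trivial. The map $\Psi(u,v)=p(u)+U(u)v$ is a diffeomorphism on a neighborhood of $\mathsf A\times\{0\}$.

The encoder draws $\zeta$ uniformly from $[-\frac12,\frac12)^{d-1}$, a smoothing also used in [7], and computes $(u,v)=\Psi^{-1}((\lambda+\zeta)/n)$. It discards $v$ and rounds $u$ to $j$ with spacing $b=\sqrt{\epsilon/n}$. The decoder draws $u'$ from $j$, draws an independent $v'\sim\mathrm N(0,I/n)$, and rounds $n\Psi(u',v')$ to the nearest lattice point $\lambda'$. Fixed defaults are used when a step is undefined or does not produce a diagram.

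There are at most $C(n/\epsilon)^{f_c/2}$ labels. Let $\mu_j$ be the point of $\mathsf A$ nearest to $j$, and let $\nu_j$ be a diagram nearest to $np(\mu_j)$.

Write $(u,v)=(\mu,0)+t/\sqrt n$. For $|t|\le n^{1/6}$,
$$
\sqrt n\,(\Psi(u,v)-p)=(\partial p(\mu),U(\mu))\,t+O(|t|^2/\sqrt n),
$$
and the Jacobian of $\Psi$ is constant up to a factor $1+O(|t|/\sqrt n)$. By (20), the density of $t$ on this ball is proportional to
$$
\exp\Big[-\tfrac12t^T(\mathcal J\oplus I)t+O\big((1+|t|^3)/\sqrt n\big)\Big],\qquad\mathcal J=\partial p^T\mathcal I(p)\,\partial p.
$$
The matrix $\mathcal J$ is uniformly positive definite. By (21), the complement of the ball has probability $O(e^{-cn^{1/3}})$. After normalization, the law of $(u,v)$ is therefore within $Cn^{-1/2}\le C\epsilon$ in total variation of
$$
\mathrm N(\mu,\mathcal J^{-1}/n)\otimes\mathrm N(0,I/n).\tag{23}
$$

By (22), the rounding changes the first factor of (23) by at most $Cnb^2=C\epsilon$. The decoder reproduces the second factor exactly. Hence the laws of $(u',v')$ and $(u,v)$ are within $C\epsilon$ of each other. Rounding $n\Psi(u,v)$ returns $\lambda$, so item 1 follows.

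When no default is used,
$$
|\mu_j-\mu|\le|u-\mu|+Cb,
$$
$$
\frac{|\lambda-\nu_j|+|\lambda'-\nu_j|}n\le C\Big(|u-\mu|+|v|+|v'|+b+\frac1n\Big).
$$
The first inequality and (23) give item 3. Under (23), the right side of the second has expectation $O(n^{-1/2})$. Its left side is always bounded by a constant, so the defaults and the total variation error contribute at most $C\epsilon$. This gives item 2 and completes the proof. ∎
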